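# Surviving Agent Failures in All-to-All Interconnected Observers: A Sharp $\sqrt{\log N}/N$ Law for Single-Output Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interconnected observers of Li and Sanfelice relax the tradeoff between rate of convergence and noise amplification by coupling $N$ Luenberger observers. We ask how much of this improvement remains when any $f$ agents may fail and the survivors are not retuned. For an observable plant and the all-to-all graph, we impose an eigenvalue constraint on every surviving network. We then measure its $H_\infty$ deviation from a stable reference observer that violates the constraint. Without failures, the deviation can be exponentially small in $N$. For each fixed $f\ge1$ and every single-output plant, we prove that its optimal order is $\sqrt{\log N}/N$. With several outputs, the same order is optimal among designs with bounded internal noise gain, and no design beats order $1/N$. For Hurwitz plants slower than the required rate, these are bounds on the optimal global noise gain itself. For scalar plants of this kind, preserving the rate under arbitrarily many failures raises the optimal gain of the intact network to order $1/\sqrt N$.

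## 1 Introduction

Suppose that $N$ agents measure the plant

$$\dot x=Ax,\qquad y_i=Cx+m_i,\qquad i\in\mathcal V=\{1,\dots,N\},\tag{1}$$

where $x\in\mathbb R^n$, $y_i\in\mathbb R^p$, and $m_i$ is measurement noise. Making a single Luenberger observer faster typically makes it more sensitive to noise. Li and Sanfelice [1] showed that agents can ease this conflict by exchanging innovations. When the agents in a set $U\subseteq\mathcal V$ all communicate, their observer is

$$\dot{\hat x}_i=A\hat x_i+\sum_{j\in U}K_{ij}(y_j-C\hat x_j),\qquad \bar x_i=\frac1{|U|}\sum_{j\in U}\hat x_j,\qquad i\in U.\tag{2}$$

The gains in [1] are designed for $U=\mathcal V$, and they work by making noise cancel in the average. If some agents stop transmitting, the others can still run (2) with the same gains and a smaller set $U$. However, both the cancellation and the rate of convergence may be lost. This paper studies the best performance that one set of gains can guarantee, whichever agents fail.

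### 1.1 Related work

In [1], the gains and the graph are designed through matrix inequalities, and the dependence on $N$ is explored numerically. Failures are not considered.

Other distributed observers allow the agents to have different output matrices, which (1) does not. Arbitrary convergence rates are obtained in [2]. The estimators in [3, 4] continue to work after the loss of agents or links, given enough redundancy, and graph conditions for such resilience appear in [5]. These results concern convergence rather than the least achievable noise gain. Sufficient conditions for an $H_\infty$ bound are available for randomly switching estimator networks [6] and for controllers subject to outages [7]. Necessary conditions for tolerating loop failures in decentralized control are given in [8]. We know of no earlier matching bounds on the noise cost of failure tolerance for coupled observers.

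Several of our tools are classical. The designs use the geometric pseudo-eigenvectors of triangular Toeplitz matrices [9] and the construction of an analytic disc through two points of a domain [10]. The lower bounds use the Bernstein–Walsh argument, Carleman's determinant inequality [11, Section XI.6], and a principal-minor argument of Fiedler and Pták [12]. The versions we need are proved below.

### 1.2 Contributions

For an observable plant, we compare (2) with a stable Luenberger observer that is driven by the average of the surviving measurements and is slower than the required rate.

1. We construct bounded gains that keep the required rate after any $f$ failures, $1\le f\le N^{1/3}$, with deviation $O(f^{3/2}\sqrt{\log N}/N)$ from the reference. A second design keeps the rate after any number of failures and has deviation $O(\sqrt{f/N})$ after at most $f$ of them (Theorem 1).
2. We show that tolerating one failure forces a deviation of order at least $1/N$. The bound becomes $\sqrt{\log N}/N$ if the plant has one output, with no restriction on the size of the gains, or if the internal noise gain is bounded (Theorem 2).
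3. For slow stable scalar plants, we show that the optimal noise gain tends to zero exactly when $f/N\to0$. We also determine the order of the cost of keeping the rate under arbitrary failures (Section 4).

### 1.3 Organization of the Paper

Section 2 illustrates the problem. Section 3 contains the designs and the lower bounds. Section 4 treats large numbers of failures and states the limitations. The two longest proofs are in the appendices.

## 2 Motivational Example

The first second-order example in [1] has

$$A=\begin{bmatrix}-2.5&0.1\\0.04&-3\end{bmatrix},\qquad C=\begin{bmatrix}1&2\end{bmatrix}.$$

The optimized two-agent design reported there has $K_{22}=[-7.3028\ \ 1.2426]^\top$. If agent 1 fails, the error of agent 2 is governed by $A-K_{22}C$, which has an eigenvalue near $+2.62$. The surviving observer is unstable although the plant is stable.

Such fragility can be avoided. Take the scalar plant of [1], with $A=a=-0.5$, $C=1$, and required rate $2.5$. The Luenberger gain $K_L=2$ gives the noise transfer function $T_L(s)=2/(s+2.5)$, of norm $0.8$. Set

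$$K_{ii}=K_L,\qquad K_{i+1,i}=-K_L,$$

and let all other gains vanish. The error dynamics are triangular, so every surviving network has all its eigenvalues at $-2.5$.

With $e_i=\hat x_i-x$, the partial sums $z_i=e_1+\dots+e_i$ satisfy $z_i=T_L(m_i+z_{i-1})$. Hence $m_i$ reaches $z_N$ through $T_L^{N-i+1}$. After at most $f$ failures, the survivors form at most $f+1$ such chains. The global $H_\infty$ gain, from the noises to the vector $(\bar x_i-x)_{i\in U}$, is therefore at most

$$\Big(\frac{f+1}{N-f}\sum_{l\ge1}0.8^{2l}\Big)^{1/2}=\frac43\sqrt{\frac{f+1}{N-f}}.\tag{3}$$

In particular, the plateau near $0.3$ suggested by the computations in [1] is not a limit of the architecture. We will see that, for fixed $f\ge1$, the optimal gain is almost the square of (3).

## 3 Interconnected Observers under Agent Failures

### 3.1 Notation and basic definitions

For a matrix $M$, $|M|$ is the spectral norm, $|M|_F$ is the Frobenius norm, and $\alpha(M)$ is the largest real part of an eigenvalue. Subscripts on matrices refer to blocks indexed by agents. The all-ones vector is $\mathbf 1$, and $u=\mathbf 1/|\mathbf 1|$, with dimension given by the context. We use Jacobi's identity

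$$\det M_{UU}=\det M\cdot\det\big((M^{-1})_{\bar U\bar U}\big),\qquad \bar U=\mathcal V\setminus U.$$

### 3.2 Observer structure and basic properties

Let $\mathcal K=(K_{ij})$ be real, and let $\mathcal K_U$ be its restriction to $U$. The errors in (2) have system matrix and noise transfer function

$$\mathcal A_U=I\otimes A-\mathcal K_U(I\otimes C),\qquad T_U(s)=(sI-\mathcal A_U)^{-1}\mathcal K_U .$$

We omit the subscript when $U=\mathcal V$. The global gain of [1] is $\gamma_U=\|(u^\top\otimes I)T_U\|_\infty$, and each local gain equals $\gamma_U/\sqrt{|U|}$. We call $\|T\|_\infty$ the *internal gain*.

Fix a rate $\sigma>0$ and a reference gain $K_\star$, and put

$$A_\star=A-K_\star C,\qquad T_\star(s)=(sI-A_\star)^{-1}K_\star .$$

**Assumption 1.** The pair $(C,A)$ is observable, and $-\sigma<\alpha(A_\star)<0$.

For example, $K_\star$ may be a steady-state Kalman gain that is too slow for the specification. Assumption 1 holds throughout. Unless stated otherwise, constants depend only on $A,C,K_\star,\sigma$.

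The deviation of the network from the reference observer driven by the average measurement is

$$\delta_U=\|(u^\top\otimes I)(T_U-I\otimes T_\star)\|_\infty .$$

Thus $\big|\gamma_U-\|T_\star\|_\infty\big|\le\delta_U$, and $\delta_U=\gamma_U$ when $K_\star=0$.

**Definition 1.** Let $0\le f<N$. A gain $\mathcal K$ is *$f$-tolerant* if $\alpha(\mathcal A_U)\le-\sigma$ whenever $|U|\ge N-f$. Its deviation $\delta_f(\mathcal K)$ is the maximum of $\delta_U$ over these sets. The infimum of $\delta_f(\mathcal K)$ over $f$-tolerant gains is denoted $\delta_{N,f}$. The optimal global gain $\gamma_{N,f}$ is defined in the same way from $\gamma_U$.

**Remark 1 (normalization).** Replace $(A,\mathcal K)$ by $(A_\star,\mathcal K-I\otimes K_\star)$. Every $\mathcal A_U$ is unchanged, and the new transfer functions $T_U'$ satisfy

$$T_U-I\otimes T_\star=T'_U\,\big(I\otimes(I-CT_\star)\big).\tag{4}$$

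To check this, multiply on the left by $sI-\mathcal A_U$. The factor $I-CT_\star(s)$ is bounded on $\operatorname{Re}s\ge0$, and its inverse has norm at most $2$ on some half-plane $\operatorname{Re}s\ge s_1>0$. In the lemmas, in Proposition 1, and in the proofs of both theorems, we make this replacement and drop the primes. The matrix $A$ is then Hurwitz and has an eigenvalue $\lambda$ with $\operatorname{Re}\lambda>-\sigma$.

### 3.3 Design via nilpotent couplings

We first join a fast gain to the reference gain, which is now zero, by an analytic family of stabilizing gains.

**Lemma 1.** There are $\theta\in(0,1)$, $r_0>1$, and a series $\kappa(z)=\sum_l\kappa_lz^l$ with $\kappa_l\in\mathbb R^{n\times p}$, analytic near $|z|\le r_0$, such that

$$\alpha(A-\kappa_0C)<-\sigma,\qquad \kappa(\theta)=0,\qquad \alpha(A-\kappa(z)C)<0\quad\text{for }|z|\le r_0 .$$

*Proof.* Choose $\kappa_0$ by pole placement. The real stabilizing gains are the image, under $(X,Y)\mapsto X^{-1}Y$, of the convex set

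$$X=X^\top>0,\qquad A^\top X+XA-YC-C^\top Y^\top<0 .$$

They therefore form an open, path-connected set. By polynomial approximation, this set contains a real polynomial path $\pi(t)$, $t\in[0,1]$, from $\kappa_0$ to $0$. For small $h>0$, the matrix $A-\pi(\zeta)C$ is Hurwitz on the rectangle $-h<\operatorname{Re}\zeta<1+h$, $|\operatorname{Im}\zeta|<h$.

Let $\varphi$ map the unit disc conformally onto this rectangle, with $\varphi(0)=0$ and $\varphi'(0)>0$. By symmetry, $\varphi$ has real coefficients and $\varphi(\theta_0)=1$ for some $\theta_0\in(0,1)$. Choose $t\in(\theta_0,1)$ and set $\kappa(z)=\pi(\varphi(tz))$, $\theta=\theta_0/t$, and $r_0\in(1,1/t)$. ∎

For a matrix $J$ with $|J|\le1$ and a matrix series $\Psi$ analytic near $|z|\le r_0$, write $\Psi(J)=\sum_lJ^l\otimes\Psi_l$. This substitution preserves products, and Cauchy's estimates give

$$|\Psi(J)|\le\frac{r_0}{r_0-1}\max_{|z|=r_0}|\Psi(z)|.\tag{5}$$

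Our designs have the form $\mathcal K=\kappa(J)$. If $J$ is nilpotent, the eigenvalues of $\mathcal A$ are those of $A-\kappa_0C$. If also $u^\top J$ is close to $\theta u^\top$, the average responds to noise as though the gain were $\kappa(\theta)$.

**Proposition 1.** There are $c_0\in(0,\tfrac12]$ and $c>0$ with the following property. Let $J\in\mathbb R^{N\times N}$ satisfy $|J|\le1$, with all rows and columns of norm at most $\beta$. Suppose $f\le N/2$ and $f\beta^2\le c_0$. Then $\mathcal K=\kappa(J)$ satisfies $|\mathcal K|\le c$ and, whenever $|U|\ge N-f$,

$$\|T_U\|_\infty\le c,\qquad \delta_U\le c\Big(|u^\top(J-\theta I)|+\frac{f\beta}{\sqrt N}\Big).\tag{6}$$

*Proof.* Apply (5) to $\kappa(z)$ and to $(sI-A+\kappa(z)C)^{-1}$. This bounds $|\mathcal K|$ and $|(sI-\mathcal A)^{-1}|$ uniformly for $\operatorname{Re}s\ge0$.

Since $z$ divides $\kappa(z)-\kappa_0$, every block row and block column of $\Delta=\mathcal K-I\otimes\kappa_0$ has norm $O(\beta)$. Setting those indexed by $\bar U$ to zero changes $\mathcal A$ by $O(\sqrt f\beta)$. The result is the direct sum of $\mathcal A_U$ and copies of $A-\kappa_0C$. For small $c_0$, a Neumann series bounds its resolvent on $\operatorname{Re}s\ge0$, and hence bounds $T_U$.

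Summing the error equations gives

$$(\mathbf 1^\top\otimes I)T_U=(sI-A)^{-1}(\mathbf 1^\top\otimes I)\mathcal K_U\big(I-(I\otimes C)T_U\big).$$

The matrix $(\mathbf 1^\top\otimes I)\mathcal K_U$ is obtained from $(\mathbf 1^\top\otimes I)\mathcal K$ by subtracting at most $f$ block rows of $\Delta$ and keeping the columns in $U$. Since $z-\theta$ divides $\kappa(z)$, its norm is $O(\sqrt N|u^\top(J-\theta I)|+f\beta)$. Divide by $\sqrt{|U|}$ and use (4). ∎

**Theorem 1.** Under Assumption 1, there are $c>0$ and $\theta\in(0,1)$ such that, for all $N\ge2$:

a) $\delta_{N,0}\le c\,\theta^N$.

b) For $1\le f<N$, some gain has $\delta_f(\mathcal K)\le c\sqrt{f/N}$ and keeps the rate $\sigma$ after the loss of any set of agents and of links between distinct agents.

c) For $1\le f\le N^{1/3}$,

$$\delta_{N,f}\le c\,f^{3/2}\,\frac{\sqrt{\log N}}{N}.$$

Each bound is achieved with $|\mathcal K|$ and the internal gain at most $c$.

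*Proof.* Given $r$, let $(w_0,\dots,w_{r-1})$ be the positive unit vector with $w_i$ proportional to $\theta^i$. For orthonormal vectors $v_0,\dots,v_{r-1}$, the matrix $J=\sum_{i<r-1}v_{i+1}v_i^\top$ is a nilpotent contraction, and

$$\Big|\Big(\sum_iw_iv_i\Big)^{\!\top}(J-\theta I)\Big|=\theta w_{r-1}\le\theta^r.\tag{7}$$

For a), take $r=N$, choose the $v_i$ so that $\sum_iw_iv_i=u$, and apply (6).

For b), put $\nu=f/c_0+1$. If $N(1-\theta^2)<\nu$, then $f/N$ is bounded below and the uncoupled gain $I\otimes\kappa_0$ suffices. Otherwise $f\le N/2$. Let $r$ be the largest integer with $N(1-\theta^2)\theta^{2(r-1)}\ge\nu$. Then

$$\theta^r=O(\sqrt{f/N}),\qquad Nw_i^2\ge\nu\,\theta^{-2(r-1-i)}.$$

Partition the agents into $r$ groups whose sizes are within $1$ of $Nw_i^2$. Let $v_i$ be their normalized indicator vectors. We may take $\beta^2=c_0/f$, and

$$\Big|u-\sum_iw_iv_i\Big|^2\le\sum_i\frac1{N^2w_i^2}=O(1/N).$$

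The bound now follows from (6) and (7). Ordered by groups, $\mathcal K$ is block triangular with diagonal blocks $\kappa_0$. Removing agents or links preserves this form, and hence the rate.

Item c) is proved in Appendix A. ∎

**Remark 2.** The smallest group limits the design in b). Spreading each $v_i$ over many agents reduces $\beta$. However, a failure then couples the end of the chain to its beginning, and the resulting loop can destroy the rate. The design in c) places many chains around a ring that is too long for $f$ failures to close.

### 3.4 Limits imposed by a single failure

If the sum of the errors is insensitive to noise both with and without agent $j$, then that agent is only weakly coupled to the others. To state this precisely, define

$$S=I-(I\otimes C)T,\qquad R=(sI-\mathcal A)^{-1},\qquad P=C(sI-A)^{-1}.$$

The matrix $S$ maps noises to innovations. Let $\chi$, $\chi_0$, and $\chi_j$ be the characteristic polynomials of $A$, $\mathcal A$, and $\mathcal A_{\mathcal V\setminus\{j\}}$. Direct calculation and Jacobi's identity give

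$$R=\big(I-T(I\otimes C)\big)\big(I\otimes(sI-A)^{-1}\big),\qquad \det R_{jj}=\frac{\chi_j}{\chi_0},\qquad \det S_{jj}=\frac{\chi\,\chi_j}{\chi_0}.\tag{8}$$

For a 1-tolerant gain, put

$$\varepsilon=2\sqrt N\,\delta_1(\mathcal K),\qquad \eta=\sqrt N\,\varepsilon .$$

By (4) and the maximum principle,

$$|(\mathbf 1^\top\otimes I)T_U(s)|\le\varepsilon\qquad\text{for }\operatorname{Re}s\ge s_1,\ |U|\ge N-1.\tag{9}$$

**Lemma 2.** Let $\mathcal K$ be 1-tolerant, $|C|\varepsilon\le\frac12$, and $\operatorname{Re}s\ge s_1$. There is a matrix $F(s)$, with zero diagonal blocks and block rows of norm at most $4\varepsilon$, such that

$$T_{jk}=(I-T_{jj}C)F_{jk}\qquad(j\ne k).\tag{10}$$

Consequently $S=D(I+E)$, where $D=\operatorname{diag}(S_{jj})$, $E=-(I\otimes C)F$, and $|E|_F=O(\eta)$.

*Proof.* Fix $j$, let $U=\mathcal V\setminus\{j\}$, and take any complex vector $m_U$. By (8), $S_{jj}$ is invertible. We can therefore choose $m_j$, linearly in $m_U$, so that $(Sm)_j=0$. With $e=Tm$, this says $m_j=Ce_j$.

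The innovation of agent $j$ now vanishes, so the other errors satisfy the equations of the network without $j$. Thus $e_U=T_Um_U$. Subtracting the sums of the errors over $\mathcal V$ and over $U$, we obtain from (9)

$$|e_j|\le\varepsilon|m|+\varepsilon|m_U|\le2\varepsilon|m_U|+\tfrac12|e_j|.$$

Define the $j$-th block row of $F$ by $e_j=\sum_{k\ne j}F_{jk}m_k$. Its norm is at most $4\varepsilon$. Finally, (10) follows from $e_j=T_{jj}Ce_j+\sum_{k\ne j}T_{jk}m_k$. ∎

**Theorem 2.** Under Assumption 1, there is $c>0$ such that the following hold for all $1\le f<N$:

a) $\delta_{N,f}\ge c/N$.

b) If $p=1$, then $\delta_{N,f}\ge c\sqrt{\log N}/N$.

c) For any $p$, every $f$-tolerant gain with internal gain at most $M$ satisfies $\delta_f(\mathcal K)\ge c_M\sqrt{\log N}/N$, where $c_M>0$ also depends on $M$.

*Proof.* See Appendix B. ∎

**Corollary 1.** Under Assumption 1, let $p=1$ and fix $f\ge1$. Then

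$$\delta_{N,f}=\Theta\Big(\frac{\sqrt{\log N}}{N}\Big)\qquad(N\to\infty).$$

If the plant itself satisfies $-\sigma<\alpha(A)<0$, the optimal global gain $\gamma_{N,f}$ has this same order.

*Proof.* Combine Theorem 1c) with Theorem 2b). For the last statement, take $K_\star=0$. ∎

**Example 1.** For the scalar plant in Section 2, the optimal global gain is exponentially small in $N$ if no agent can fail. If any one agent can fail, it has order $\sqrt{\log N}/N$. Protection against any larger fixed number of failures costs only a further constant factor.

## 4 Discussion

### 4.1 A growing number of failures

Theorem 1b) shows that, for every observable plant, every rate $\sigma$, and $f=o(N)$,

$$\limsup_{N\to\infty}\gamma_{N,f}\le\inf_{K_\star}\|T_\star\|_\infty .$$

The infimum is over all stabilizing gains, with no rate constraint. (A gain that is already fast enough needs no coupling.) The condition $f=o(N)$ cannot be dropped.

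**Proposition 2.** Let $A=a$, $C=1$, and $-\sigma<a<0$. For $1\le f<N$,

$$\gamma_{N,f}\ge\frac{\sigma+a}{8(\sigma-a)}\cdot\frac fN .$$

Hence $\gamma_{N,f}\to0$ if and only if $f/N\to0$.

*Proof.* Let an $f$-tolerant gain have worst global gain $\gamma$. We may assume $\gamma<1/3$. For $|U|\ge N-f$, put

$$M_U=(sI-\mathcal A_U)^{-1},\qquad g_U=\mathbf 1^\top T_U\mathbf 1,\qquad h_U=\mathbf 1^\top M_U\mathbf 1=\frac{|U|-g_U}{s-a}.$$

We have $|g_U|\le\gamma|U|$ on $\operatorname{Re}s\ge0$, so $|g_U'(\sigma)|\le\gamma|U|/\sigma$. Evaluate everything at $s=\sigma$, and write $b=\sigma-a\in(\sigma,2\sigma)$. Then

$$\mathbf 1^\top M_U^2\mathbf 1=-h_U'\ge\frac{(1-3\gamma)|U|}{b^2},\qquad \operatorname{tr}M_U\le\frac{|U|}{2\sigma}.$$

If $|U|>N-f$, the diagonal entries of $M_U$ are positive by Jacobi's identity. The Schur complement formula gives

$$(M_U)_{jj}\,(h_U-h_{U\setminus\{j\}})=(\mathbf 1^\top M_U)_j(M_U\mathbf 1)_j .$$

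Summing over $j$ shows that some failure lowers $h_U$ by at least $2\sigma(1-3\gamma)/b^2$. After $f$ such failures,

$$\frac{2\sigma}{b}(1-3\gamma)f\le b\,(h_{\mathcal V}-h_U)\le f+2\gamma N .$$

Since $2\sigma/b=1+(\sigma+a)/b<2$, we obtain $f(\sigma+a)/b\le8\gamma N$. The last statement follows from this bound and Theorem 1b). ∎

### 4.2 Keeping the rate under arbitrary failures

Requiring the rate for every subset of agents has a cost even if none actually fails.

**Proposition 3.** For the plant in Proposition 2, every $(N-1)$-tolerant gain satisfies $\gamma_{\mathcal V}\ge(1+a/\sigma)/\sqrt N$.

*Proof.* All principal minors of $M=-\mathcal A-\sigma I$ are nonnegative. Hence $\det(M+\Lambda)\ge\det\Lambda>0$ for every positive diagonal matrix $\Lambda$.

Let $\xi=-\mathbf 1^\top\mathcal A^{-1}$, so that $\xi M=\mathbf 1^\top-\sigma\xi$. If every $\xi_j$ exceeded $1/\sigma$, then $\Lambda=\operatorname{diag}(\sigma-1/\xi_j)$ would be positive and $\xi(M+\Lambda)=0$, a contradiction. Thus some entry of $\mathbf 1^\top T(0)=\mathbf 1^\top+a\xi$ is at least $1+a/\sigma$. ∎

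Theorem 1b) with $f=1$ attains this order. For the scalar plant in Section 2, the lower bound is $0.8/\sqrt N$, so the intact chain is within a factor $5/3$ of the best such design.

### 4.3 Scope of the results

For several outputs and unrestricted internal gain, a factor $\sqrt{\log N}$ remains between our bounds. We do not claim that the dependence $f^{3/2}$ is optimal. The lower bounds concern the architecture (2), with the all-to-all graph and uniform averaging.

As in [1], the rate is an eigenvalue specification. We give no bound, uniform in $N$, on the constant multiplying $e^{-\sigma t}$. The $H_\infty$ bounds apply to each fixed surviving network, and agents that repeatedly leave and return are not covered.

## 5 Conclusion

All-to-all interconnected observers can approach the noise response of any stable Luenberger observer while keeping a prescribed rate after failures, with no retuning. For observable single-output plants and a reference slower than that rate, the first tolerated failure changes the optimal deviation from exponentially small to order $\sqrt{\log N}/N$. Any fixed number of further failures leaves this order unchanged.

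## Appendix A: Proof of Theorem 1c)

It suffices to treat large $N$, since uncoupled observers cover the remaining cases after increasing $c$. Put $A_0=A-\kappa_0C$ and, for $\operatorname{Re}s\ge-\sigma$,

$$H_s(z)=I+C(sI-A_0)^{-1}(\kappa(z)-\kappa_0).$$

There is $b\ge2$, independent of $s$, such that $|H_s(z)-I|\le\frac12$ for $|z|\le1/b$. By Cauchy's estimates,

$$H_s(z)^{-1}=I+\sum_{l\ge1}h_l(s)z^l,\qquad |h_l(s)|\le b^l .$$

Choose

$$d=\Big\lceil\frac{\log N}{4\log b}\Big\rceil,\qquad \ell=\Big\lceil\frac{4\log b}{\log(1/\theta)}\Big\rceil,\qquad r=\ell d,\qquad L=f\ell .$$

Then $b^d\le bN^{1/4}$ and $\theta^r\le1/N$.

**Construction.** Partition the agents into $L$ layers, indexed by $g\in\mathbb Z/L\mathbb Z$, with sizes $N_g\in\{\lfloor N/L\rfloor,\lceil N/L\rceil\}$. For large $N$, we have $N_g\ge r$.

On layer $g$, take the span of the first $r$ orthonormal discrete cosine vectors. Their entries have modulus at most $\sqrt{2/N_g}$, and the first of them is the normalized indicator $u_g$ of the layer. Choose an orthonormal basis $v_{g,0},\dots,v_{g,r-1}$ of this span with $\sum_iw_iv_{g,i}=u_g$, where the $w_i$ are as in (7). Define

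$$Jv_{g,i}=\begin{cases}0,&i=r-1,\\ v_{g+1,i+1},&i<r-1\text{ and }d\text{ divides }i+1,\\ v_{g,i+1},&\text{otherwise},\end{cases}$$

and let $J$ vanish on the orthogonal complement of all these vectors. Then $|J|\le1$ and $J^r=0$.

Let $\Pi$ be the orthogonal projection onto the span of the $v_{g,i}$. Its columns have norm at most $\beta$, where

$$\beta^2=\frac{2r}{\lfloor N/L\rfloor}=O\Big(\frac{f\log N}{N}\Big).$$

Since $J=\Pi J\Pi$, the rows and columns of $J$ have norm at most $\beta$, and $|(J^l)_{ij}|\le\beta^2$ for $l\ge1$.

**Deviation.** The vector $u'=L^{-1/2}\sum_gu_g$ satisfies $|u-u'|\le L/N$. As in (7), $|u'^\top(J-\theta I)|\le\theta^r$. Since $f\beta^2\to0$, Proposition 1 applies to $\mathcal K=\kappa(J)$ and gives

$$\delta_U=O\Big(\frac1N+\frac LN+\frac{f\beta}{\sqrt N}\Big)=O\Big(f^{3/2}\frac{\sqrt{\log N}}N\Big).$$

**Rate.** For $\operatorname{Re}s\ge-\sigma$,

$$\det(sI-\mathcal A_U)=\det(sI-A_0)^{|U|}\,\det\big(H_s(J)_{UU}\big).$$

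Nilpotence gives $\det H_s(J)=1$, which settles $U=\mathcal V$. For $1\le|\bar U|\le f$, Jacobi's identity reduces the claim to the invertibility of

$$W=\big(H_s(J)^{-1}\big)_{\bar U\bar U}=I+\sum_{l=1}^{r-1}(J^l)_{\bar U\bar U}\otimes h_l(s).$$

Any power of $J$ advances a vector by at most $\ell-1$ layers. The failed agents occupy at most $f$ of the $f\ell$ layers. Hence some occupied layer is at forward distance at least $\ell$ from the preceding occupied layer, counting a full turn if only one is occupied. No power of $J$ crosses this gap. If we order the occupied layers starting just after the gap, $W$ is therefore block triangular.

Since $\ell\le L$, the power $J^l$ can map a layer to itself only without advancing, which requires $l<d$. Each diagonal block of $W$ thus differs from the identity by at most

$$f\beta^2\sum_{l<d}b^l\le f\beta^2b^d=O(N^{-1/12}\log N).$$

For large $N$, $W$ is invertible for all such $s$ and $U$. Hence $\mathcal K$ is $f$-tolerant. ∎

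## Appendix B: Proof of Theorem 2

It suffices to take $f=1$.

### B.1 Item a)

We show that $\eta$ is bounded below. We may assume that it is small enough for Lemma 2 to apply and to give $|E|\le\frac12$. Work on the line $\operatorname{Re}s=s_1$, and put $\tau=(\mathbf 1^\top\otimes I)T$. Summing the block rows of $S=D(I+E)$ gives

$$(\mathbf 1^\top\otimes I)(D-I)(I+E)=-C\tau-(\mathbf 1^\top\otimes I)E .$$

Since $D$ is block diagonal, $|D-I|_F=|(\mathbf 1^\top\otimes I)(D-I)|_F=O(\eta\sqrt N)$. Therefore $|S-I|_F\le c_1\eta\sqrt N$ for a constant $c_1$.

By observability, we can choose $v$ with $Av=\lambda v$ and $|Cv|=1$. Define

$$\psi(s)=\det\big[(I\otimes(Cv)^*)(I-S(s))(I\otimes Cv)\big].$$

The arithmetic–geometric mean inequality for singular values gives $|\psi|\le(c_1\eta)^N$ on the line. On the other hand, $(\lambda I-\mathcal A)(I\otimes v)=\mathcal K(I\otimes Cv)$. Hence $T(\lambda)(I\otimes Cv)=I\otimes v$, and $\psi(\lambda)=1$.

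By the Schur complement formula, $\chi_0\psi$ is a polynomial. With $\mu$ ranging over the $nN$ eigenvalues of $\mathcal A$, the function

$$\psi(s)\prod_\mu\frac{s-\mu}{s+\bar\mu-2s_1}$$

is therefore bounded and analytic on $\operatorname{Re}s\le s_1$. Its modulus on the boundary is $|\psi|$. Since $|\lambda-\mu|\ge\sigma+\operatorname{Re}\lambda$, the maximum principle at $\lambda$ yields

$$1\le(c_1\eta)^N\Big(1+\frac{2(s_1-\operatorname{Re}\lambda)}{\sigma+\operatorname{Re}\lambda}\Big)^{nN}.$$

Taking $N$-th roots proves a).

### B.2 Items b) and c)

Suppose that the assertion fails. Then there is a sequence of 1-tolerant gains with $\eta^2/\log N\to0$. By a), $N\to\infty$. Thus

$$\varepsilon\le N^{-1/2+o(1)},\qquad \varepsilon\eta\to0,$$

and Lemma 2 applies. We pass to subsequences when needed. Fix $s_0=s_1+1$.

**Step 1: the blocks $T_{jj}(s_0)$ are uniformly bounded.** In c), this follows from the hypothesis and (4). In b), suppose that $\mu=\max_k|T_{kk}(s_0)|\to\infty$, and let $j$ attain the maximum. We may assume $T_{jj}(s_0)/\mu\to y$, with $|y|=1$.

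The resolvent identity and (8) give

$$S(s)Q(s)=S(s_0),\qquad Q(s)=I+(s_0-s)(I\otimes P(s))T(s_0).$$

Taking the $(j,j)$ entry, we obtain on $|s-s_0|\le1$

$$\frac{S_{jj}(s_0)}{S_{jj}(s)}=Q_{jj}(s)+\sum_{k\ne j}E_{jk}(s)Q_{kj}(s).$$

By (10), the off-diagonal part of $Q$ has Frobenius norm $O(\mu\eta)$. The sum is therefore $O(\mu\varepsilon\eta)=o(\mu)$. After division by $\mu$, the right side converges uniformly to $(s_0-s)P(s)y$. This limit vanishes at $s_0$, and by observability it is not identically zero. The left side is analytic and has no zeros, by (8). This contradicts Hurwitz's theorem.

**Step 2: a resolvent bound.** Set

$$z=\frac{s_0-s}{s+s_0+2\sigma},\qquad Z=2(s_0+\sigma)R(s_0)-I .$$

The half-plane $\operatorname{Re}s>-\sigma$ corresponds to $|z|<1$, and

$$I-zZ=(1+z)(sI-\mathcal A)R(s_0).\tag{11}$$

In particular, $I-zZ$ is invertible for $|z|<1$.

Write $Z=B+X$, where $B=\operatorname{diag}(B_j)$ is its block diagonal part. By Step 1, (8), and (10), the $B_j$ are bounded, the block rows of $X$ have norm $O(\varepsilon)$, and $|X|_F=O(\eta)$. Let $\rho_N$ be the minimum of $1$ and the reciprocal of the spectral radius of $B$. We may assume $\rho_N\to\rho\in(0,1]$. We claim that

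$$\max_{|z|\le t}|(I-zZ)^{-1}|\le N^{o(1)}\qquad\text{for every fixed }t<\rho.\tag{12}$$

Fix $t'\in(t,\rho)$. The blocks $B_j$ have fixed size and bounded norm, so $(I-zB)^{-1}$ is uniformly bounded on $|z|\le t'$ for large $N$. On this disc,

$$I-zZ=(I-Y)(I-zB),\qquad Y=zX(I-zB)^{-1},$$

with $\operatorname{tr}Y=0$ and $|Y|_F=O(\eta)$. The singular values $a_i$ of $I-Y$ thus satisfy $\sum_i(a_i^2-1)=|Y|_F^2$. Apply $a^2\le e^{a^2-1}$ first to all of them, and then to all but the smallest. This gives

$$|\det(I-Y)|\le e^{|Y|_F^2/2},\qquad |\det(I-Y)|\,|(I-Y)^{-1}|\le e^{(1+|Y|_F^2)/2}.$$

The function $\log|\det(I-Y(z))|$ is harmonic on $|z|<t'$, vanishes at $0$, and is at most $O(\eta^2)$. By Harnack's inequality, it is at least $-O(\eta^2)$ on $|z|\le t$. Hence $|(I-Y)^{-1}|\le e^{O(1+\eta^2)}=N^{o(1)}$ there, which proves (12).

**Step 3: $\rho<1$.** Let $\xi$ be a unit row vector with $\xi A=\lambda\xi$. Let $z_\lambda$ be the image of $\lambda$, so that $|z_\lambda|<1$. By (8) and (9),

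$$(u^\top\otimes\xi)R(s_0)=\frac{u^\top\otimes\xi}{s_0-\lambda}+O(\varepsilon/\sqrt N).$$

Therefore $|(u^\top\otimes\xi)(I-z_\lambda Z)|\le N^{-1+o(1)}$. Comparison with (12) gives $\rho\le|z_\lambda|<1$.

**Step 4: contradiction with the rate after one failure.** Choose $j$ so that $B_j$ has the largest spectral radius, and put $q(z)=\det(I-zB_j)$. We may assume that $q$ converges to a polynomial $q_\infty$. Then $q_\infty(0)=1$, and by Step 3 it has a zero of modulus $\rho$. Define

$$\Phi(z)=R_{jj}(s_0)^{-1}\big[R(s_0)(I-zZ)^{-1}\big]_{jj},\qquad \phi=\det\Phi .$$

By (8) and (11), $\phi$ is a nonzero constant times

$$\frac{(1+z)^{n(N-1)}\chi_j(s)}{(1+z)^{nN}\chi_0(s)} .$$

The numerator and denominator are polynomials in $z$ of degree at most $nN$. Since the gain is 1-tolerant, neither vanishes in $|z|<1$. Consequently,

$$|\phi'(z)/\phi(z)|\le\frac{2nN}{1-|z|}.\tag{13}$$

For $k\ne j$, (8) and (10) give

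$$R_{jj}(s_0)^{-1}R_{jk}(s_0)=-(s_0I-A)F_{jk}(s_0)P(s_0),$$

and these blocks form a row of norm $O(\varepsilon)$. The $j$-th block row of $X$ also has norm $O(\varepsilon)$. By (12), on each disc $|z|\le t<\rho$, both

$$\Phi-[(I-zZ)^{-1}]_{jj}\qquad\text{and}\qquad (I-zB_j)[(I-zZ)^{-1}]_{jj}-I$$

have norm at most $N^{-1/2+o(1)}$. Hence $q\phi=1+O(N^{-1/3})$ on each such disc.

Now consider the function

$$g=q'+q\,\frac{\phi'}{\phi}=q\,\frac{(q\phi)'}{q\phi},$$

which is analytic in the unit disc. By Cauchy's estimates, it is $O(N^{-1/3})$ on $|z|\le t$ for every fixed $t<\rho$. By (13), it is $O(N)$ on $|z|\le\sqrt\rho$. Hadamard's three-circles theorem gives

$$\max_{|z|\le t_1}|g|=O(N^{-4/15+1/5})=O(N^{-1/15}),\qquad t_1=t^{4/5}\rho^{1/10}.$$

Since $\rho<1$, we can choose $t$ so that $t_1>\rho$. Take a circle of radius in $(\rho,t_1)$, centered at $0$, on which $q_\infty$ has no zeros. On this circle,

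$$\frac1{2\pi i}\oint\frac{g}{q}\,dz\longrightarrow0 .$$

But $g/q=q'/q+\phi'/\phi$, and $\phi$ has neither zeros nor poles inside the circle. The integral therefore counts the zeros of $q$ inside it, and is at least $1$ for large $N$. This contradiction proves b) and c). ∎
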